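\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rD}{\mathsf{D}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Mtb}{M_{\mathrm{tb}}}
\newcommand{\Msim}{M_{\mathrm{sim}}}

\title{Tight PAC Bounds for Delayed Nash Q-learning\\ in Two-Action General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed Nash Q-learning inherits from Delayed Q-learning a probably approximately correct (\textsc{pac}) bound of order $\epsilon^{-4}(1-\gamma)^{-8}$. This paper determines, for the prescribed tuning and up to logarithmic factors, how far these exponents can be lowered. If the algorithm always selects a global optimum of the stage game, as it does in a Markov decision process, the worst-case order is $\epsilon^{-3}(1-\gamma)^{-6}$. If it may alternate between global optima and saddle points, as its published assumption allows, the exponents cannot be lowered at all. There are two-action games in which it runs a binary counter and spends order $|S|\epsilon^{-4}(1-\gamma)^{-8}$ steps more than $4\epsilon$ below a player's security value. This happens under every pure selection rule in a turn-based game, and under risk-dominant selection in a simultaneous-move game. A matching upper bound relative to the security values holds in every two-action game, with no assumption on the stage games. The lower bounds require $\gamma\ge 1/2$, small $\epsilon(1-\gamma)$, and at least logarithmically many states.
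\end{abstract}

\section{Introduction}

A reinforcement learning algorithm is probably approximately correct (\textsc{pac}) if, with high probability, it behaves nearly optimally on all but a bounded number of time steps. That number is its sample complexity. Zehfroosh and Tanner \cite{zt} carried this notion over to general-sum Markov games with their Delayed Nash Q-learning algorithm. For a game with $N$ state-action profiles and effective horizon $H=1/(1-\gamma)$, they state the bound $\tilde{\mathcal O}(NH^8/\epsilon^4)$, assuming that each stage game encountered has a global optimum or a saddle point. The same bound is known for single-agent Delayed Q-learning \cite{strehl06,strehl09}, which suggests that strategic interaction costs the algorithm nothing. This paper shows that the bound is loose for one agent, and that its exponents are exact for two.

Earlier work bears on the question through upper bounds, lower bounds, and equilibrium selection. Better \emph{upper bounds} for Markov decision processes (\textsc{mdp}s) have been obtained by changing the algorithm. Examples are $\tilde{\mathcal O}(NH^7/\epsilon^2)$ in \cite{dong} and $\tilde{\mathcal O}(NH^{5.5}/\epsilon^2)$ in \cite{zzj}, where $\tilde{\mathcal O}(NH^3/\epsilon^2)$ is also reached for very small $\epsilon$. For Delayed Q-learning itself, and for its Nash version, we know of no published improvement on $NH^8/\epsilon^4$.

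The best \emph{lower bound} we know to apply to these two algorithms is the bound $\Omega(NH^3/\epsilon^2)$ of Lattimore and Hutter \cite{lh}, which holds for every learner. It leaves a gap of $H^5/\epsilon^2$. A comparable gap for ordinary Q-learning with a simulator was closed by Li et al.\ \cite{li}, by means of a lower bound specific to that algorithm.

\emph{Equilibrium selection} is a known source of difficulty. Bowling \cite{bowling} showed that the first convergence argument for Nash Q-learning needed a stronger assumption, and later analyses \cite{hw,littman} keep to one kind of equilibrium throughout. Equilibrium backups can also cycle \cite{zgl} and fail to be monotone \cite{jump}. The assumption of \cite{zt} can be read in two ways: its wording lets the algorithm use either kind of equilibrium, while its proofs treat the two kinds separately.

The contribution of this paper is to find the exponents of $1/\epsilon$ and $H$ under both readings. The following statements refer to the tuning of \cite{zt}, and their lower bounds require $\gamma\ge1/2$ and $\epsilon/H$ below an absolute constant.
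\begin{itemize}[leftmargin=*]
\item With two actions per player and $|S|$ at least logarithmic in $H/\epsilon$, the worst-case number of steps spent more than $4\epsilon$ below a player's security value is $\tilde\Theta(|S|H^8/\epsilon^4)$. The upper bound holds for every game and selection rule. The lower bound holds in a turn-based game for every pure selection rule, and in a simultaneous-move game for risk-dominant selection. Only global optima and saddle points are selected in these examples. Since Nash values are at least the security values, the lower bound applies whichever Nash equilibrium serves as the benchmark.
\item If a global optimum is always selected, the worst-case sample complexity is $\tilde\Theta(NH^6/\epsilon^3)$. This case includes Delayed Q-learning in \textsc{mdp}s.
\end{itemize}
The main construction turns the algorithm's table, whose entries can only decrease, into a binary counter. Counters were used against strategy and policy iteration by Friedmann \cite{friedmann} and Fearnley \cite{fearnley}. The counter here has to run on noisy, asynchronous updates along a single trajectory. Two further ideas are borrowed: the upper bound clips Bellman residuals as in \cite{zzj}, and the lower bounds use the delaying state of \cite{lh}.

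\section{Technical Preliminaries}

A two-player Markov game $M$ consists of
\begin{center}
\begin{tabular}{ll}
$S$, $A^1$, $A^2$ & finite sets of states and actions,\\
$R^i(x)\in[0,1]$ & the reward of player $i$ at the \emph{profile} $x=(s,a^1,a^2)$,\\
$T(x,s')$ & transition probabilities,\\
$\gamma\in[0,1)$ & a discount factor.
\end{tabular}
\end{center}
Write $H=1/(1-\gamma)$, $|A|=|A^1||A^2|$ and $N=|S||A|$. Some actions may be unavailable at some states. The game is \emph{turn-based} if at most one player has a choice at each state.

A Nash equilibrium is a \emph{global optimum} if it gives each player their largest possible payoff. It is a \emph{saddle point} if neither player is harmed when the other deviates. Both terms apply to one-shot games and, state by state, to Markov games.

Delayed Nash Q-learning \cite[Algorithm~1]{zt} has parameters $m$ and $\epsilon_1$, and stores entries $Q^i(x)$ that start at $H$. A subscript $t$ denotes a value at the beginning of step $t$. A \emph{selection rule} assigns a Nash equilibrium to each stage game $(Q^1_t(s,\cdot),Q^2_t(s,\cdot))$, and $v^i_t(s)$ is the payoff of player $i$ in that equilibrium. The rule is \emph{pure} if it selects a pure equilibrium whenever there is one. At state $s_t$ the players follow the selected equilibrium, which produces a profile $x_t$.

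The visits to a profile $x$ are collected in \emph{batches} of $m$. At the end of a batch, let $\hat y^i$ be the mean of $R^i(x)+\gamma v^i_t(s_{t+1})$ over its visits. For each player,
\[
\text{if } Q^i(x)-\hat y^i\ge2\epsilon_1,\quad\text{then the entry is \emph{updated} to } \hat y^i+\epsilon_1 .
\]
The next batch opens at the first later visit to $x$ by which some entry of the table has been updated since the previous batch opened. Visits in between are \emph{idle}. This is the effect of the learn flags of \cite{zt}, with the two players' tests performed simultaneously.

\begin{definition}
Let $\epsilon\in(0,H)$, $\delta\in(0,1)$ and $\kappa=NH/\epsilon_1$. The parameters are \emph{admissible} if
\begin{equation}\label{adm}
0<\epsilon_1\le\frac{\epsilon}{3H},\qquad m\ge\frac{H^2}{2\epsilon_1^2}\ln\frac{6N(1+2\kappa)}{\delta}.
\end{equation}
The \emph{prescribed tuning} \cite[Lemma~7 and Theorem~2]{zt} takes the largest such $\epsilon_1$ and then the smallest such $m$, so that $m=\tilde\Theta(H^4/\epsilon^2)$.
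\end{definition}

Parameters are assumed admissible throughout. Let $\E_t$ denote expectation given the history up to and including $s_t$. The value of the algorithm's non-stationary policy is $V^i_t=\E_t\sum_{k\ge0}\gamma^kR^i(x_{t+k})$.

\begin{definition}
The \emph{security value} $\underline v^i(s)$ is the value of the zero-sum Markov game in which the opponent minimizes the reward of player $i$ \cite{shapley}. The largest value of player $i$ over all pairs of policies is $\overline v^i(s)$. Step $t$ is \emph{insecure} if $V^i_t<\underline v^i(s_t)-4\epsilon$ for some $i$, and \emph{suboptimal} if $V^i_t<\overline v^i(s_t)-4\epsilon$ for some $i$.
\end{definition}

Theorem~2 of \cite{zt} counts the steps at which some $V^i_t$ is more than $4\epsilon$ below the value of a given Nash equilibrium. Every Nash value lies between $\underline v^i$ and $\overline v^i$, so that count lies between the numbers of insecure and suboptimal steps. It equals the first for a saddle point equilibrium, such as any equilibrium of a constant-sum game. It equals the second for a global optimum.

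Call $y^i_t(x)=R^i(x)+\gamma\sum_{s'}T(x,s')v^i_t(s')$ the \emph{target} of the entry $Q^i(x)$. The next lemma adapts the concentration argument of \cite{strehl09,zt}.

\begin{lemma}\label{batch}
Entries stay in $[0,H]$, and each is updated at most $H/\epsilon_1$ times. There is an event $\cE$ of probability at least $1-2\delta/3$ on which the following hold for every entry. Here $\bar y$ is the mean of its target over the visits of a completed batch.
\begin{enumerate}[label=(\alph*),nosep]
\item If the batch ends in an update, the new value is at least $\bar y$ and the old value is at least $\bar y+\epsilon_1$.
\item The value after the batch is at most $\bar y+3\epsilon_1$.
\item At an idle visit, the entry exceeds its current target by at most $3\epsilon_1$.
\end{enumerate}
\end{lemma}
\begin{proof} In Appendix~\ref{A:batch}. \end{proof}

\section{Characterization of the Sample Complexity by Value Variation}

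The entries only decrease, but the state values $v^i_t(s)$ can rise when the selected equilibrium changes. This section bounds the sample complexity in terms of their total variation
\[
\Lambda=\max_{i,s}\sum_{t\ge1}\big|v^i_{t+1}(s)-v^i_t(s)\big| .
\]
The framework of \cite{strehl09,zt} charges every visit to an inaccurate entry the same amount. Here a visit is charged according to the size of its residual $\beta^i_t=Q^i_t(x_t)-y^i_t(x_t)$.

\begin{lemma}\label{resid}
On $\cE$, each player satisfies $\sum_t(\beta^i_t-3\epsilon_1)_+\le Nm(2H+\Lambda)$.
\end{lemma}
\begin{proof} In Appendix~\ref{A:resid}. \end{proof}

\begin{theorem}\label{upper}
Consider any game and any selection rule. With probability at least $1-\delta$, the event $\cE$ holds, and $V^i_t\ge v^i_t(s_t)-4\epsilon$ for both players on all but
\[
\frac{2NmH(5H+\Lambda)}{\epsilon}
\]
time steps.
\end{theorem}

\begin{proof}
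Fix a player and drop the superscript. Set
\[
W_t=\big(v_t(s_t)-V_t-\epsilon\big)_+,\qquad c_t=(\beta_t-3\epsilon_1)_++H\cdot\mathbf 1[\text{an update occurs at step }t].
\]
Since $v_t(s_t)=\E_tQ_t(x_t)$ and $V_t=\E_t[R(x_t)+\gamma V_{t+1}]$,
\[
v_t(s_t)-V_t=\E_t\Big[\beta_t+\gamma(v_t-v_{t+1})(s_{t+1})+\gamma\big(v_{t+1}(s_{t+1})-V_{t+1}\big)\Big].
\]
Together with $3\epsilon_1+\gamma\epsilon\le\epsilon$, this gives $W_t\le\E_tG_t$, where $G_t=c_t+\gamma W_{t+1}\in[0,3H]$.

For $\lambda=1/(3H^2)$ we have $\mathrm e^{-\lambda G_t}\le1-\lambda(1-\frac1{2H})G_t$. Hence
\[
\exp\Big(\lambda\sum_{t\le n}\big[(1-\tfrac1{2H})W_t-G_t\big]\Big)
\]
is a nonnegative supermartingale. By Ville's inequality it stays below $6/\delta$ with probability at least $1-\delta/6$. Since $1-\frac1{2H}-\gamma=\frac1{2H}$, on that event
\[
\sum_tW_t\le2H\Big(\sum_tc_t+H+3H^2\ln\tfrac6\delta\Big).
\]
There are at most $2\kappa$ updates. Condition \eqref{adm} and $\epsilon_1\le1/3$ give $2\kappa H\le NmH$ and $3H^2\ln(6/\delta)\le m$. On $\cE$, Lemma~\ref{resid} therefore yields $\sum_tW_t\le2NmH(5H+\Lambda)$. Each exceptional step has $W_t>3\epsilon$ for one of the two players, and the claim follows.
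\end{proof}

\begin{corollary}\label{cor}
With probability at least $1-\delta$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For any game and selection rule, at most $8|S||A|^2mH^3/(\epsilon\epsilon_1)$ steps are insecure.
\item If every selected equilibrium is a global optimum, at most $12NmH^2/\epsilon$ steps are suboptimal.
\item If every selected equilibrium is a saddle point, at most $12NmH^2/\epsilon$ steps are insecure.
\end{enumerate}
Under the prescribed tuning, the first bound is $\tilde{\mathcal O}(|S||A|^2H^8/\epsilon^4)$ and the other two are $\tilde{\mathcal O}(NH^6/\epsilon^3)$.
\end{corollary}

\begin{proof}
Work on $\cE$, and let $\underline Q^i=R^i+\gamma T\underline v^i$. Initially $Q^i\ge\underline Q^i$. An equilibrium payoff is at least the minimax value of the player's own matrix. So while $Q^i_t\ge\underline Q^i$, Shapley's equation gives $v^i_t\ge\underline v^i$, and hence $y^i_t\ge\underline Q^i$. By Lemma~\ref{batch}(a), updates preserve $Q^i_t\ge\underline Q^i$. Thus $v^i_t\ge\underline v^i$ at all times. In case (ii), $v^i_t(s)$ is the largest entry of $Q^i_t(s,\cdot)$, and the same induction gives $v^i_t\ge\overline v^i$.

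The stage game at a state changes at most $2|A|H/\epsilon_1$ times, so $\Lambda\le2|A|H^2/\epsilon_1$. In cases (ii) and (iii), $v^i_t(s)$ is respectively the maximum and the minimax value of a nonincreasing matrix, so $\Lambda\le H$. Now apply Theorem~\ref{upper}.
\end{proof}

\section{The Counting Game}\label{game}

To attain the first bound of Corollary~\ref{cor}, the value of some state must rise and fall by order $H$, about $H/\epsilon_1$ times. This happens if one player keeps switching between an action that helps the opponent and one that harms them. Switching requires the entries of the two actions to overtake each other repeatedly as they decrease. They therefore need a target that descends in about $H/\epsilon_1$ small steps. A weighted sum of the digits of a binary counter is such a target, and each digit can itself be a switching state.

Let $\gamma\ge1/2$, $|A^1|=|A^2|=2$ and $\epsilon\le c_0H$, where $c_0$ is a small absolute constant. Let $L$ be the largest integer with
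\[
2^LL^{10}\le\frac{H}{30\epsilon_1}.
\]
Since $H/\epsilon_1\ge3/c_0$, the choice of $c_0$ makes $L$ exceed any given constant. This is used below without comment, and all $\mathcal O$-constants are absolute. By \eqref{adm}, $\sqrt m\ge2^LL^{10}$.

The game has a turn-based version $\Mtb$ and a simultaneous-move version $\Msim$. In $\Msim$ both players have the actions $0$ and $1$ at every state, so it lies in the exact model of \cite{zt}. A state described without mention of actions has one profile in $\Mtb$ and four identical profiles in $\Msim$.

In $\Mtb$ the selection rule is any pure rule. In $\Msim$ it is the following \emph{risk-dominant rule} (cf.\ \cite{hs}). Call a stage game a \emph{stag hunt} if $00$ and $11$ are strict equilibria, $00$ is a global optimum, and $11$ is a saddle point. In a stag hunt, select whichever of the two has the larger product of the players' costs of deviating, with ties broken arbitrarily. In any other stage game that has a global optimum, select the lexicographically first pure one. The choice in the remaining stage games is immaterial.

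\paragraph{Rest states.}
Four \emph{rest states} $d^0,d^1,d^2,g$ pay $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$, respectively. Every other state pays $(1,1)$. A rest state is left with probability $\nu=\epsilon_1/(1200mH)$ per step. The exits are $d^0\to d^1\to d^2\to g$, and the exit from $g$ is described last. Play starts at $d^0$.

Iterate $q\mapsto\gamma q+\epsilon_1$ from $q=H$, and let $q_0$ be the first term below $2\epsilon_1H$. Define the \emph{loss} of a value $v$ to be $5(H-v)/(H-q_0)$, a number in $[0,10]$. Write $u^i_t(s)$ for the loss of $v^i_t(s)$. The losses of the entries start at $0$ and never decrease. On this scale, the tolerance $3\epsilon_1$ of Lemma~\ref{batch} becomes
\[
\eta=\frac{15\epsilon_1}{H-q_0}\le2^{-L}L^{-10}.
\]

Profiles will be specified by \emph{formulas} $c+(c^1,c^2)+\sum_s\alpha_su(s)$ with nonnegative coefficients. A profile with this formula leads to $d^0$ with probability $c/(5\gamma)$, to $d^i$ with probability $c^i/(5\gamma)$ for $i=1,2$, to $s$ with probability $\alpha_s/\gamma$, and to $g$ otherwise. Lemma~\ref{rest} will show that a player's loss at a rest state settles at $5$ or $0$, according as the reward there is $0$ or $1$. The target of player $i$ then has loss exactly $c+c^i+\sum_s\alpha_su^i_t(s)$.

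\paragraph{The counter.}
Each level $k=0,\dots,L-1$ has four states called \emph{relays} and four called \emph{switches}. Their \emph{inputs} are listed below, where $\Sigma_k(\sX)=\sum_{j>k}2^{j-k-1}\sX_j$.
\begin{center}
\begin{tabular}{llcllc}
\toprule
relay & input $f$ & switch & input $f_0$ & input $f_1$ & owner\\
\midrule
$\rA_k$ & $\sP_k+\Sigma_k(\sY)$ & $\sX_k$ & $\rA_k$ & $\frac34+\sum_{j>k}\rA_j$ & 2\\[2pt]
$\rB_k$ & $\sX_k+\Sigma_k(\sX)$ & $\sY_k$ & $\rB_k$ & $\frac34+\sum_{j>k}\rB_j$ & 1\\[2pt]
$\rC_k$ & $\sY_k+\Sigma_k(\sY)$ & $\sZ_k$ & $\rC_k$ & $\frac34+\sum_{j>k}\rC_j$ & 2\\[2pt]
$\rD_k$ & $1-\sum_{j<k}(1-\sZ_j)+\Sigma_k(\sZ)$ & $\sP_k$ & $\rD_k+\rB_k$ & $\frac34+2\sum_{j>k}\rB_j$ & 1\\
\bottomrule
\end{tabular}
\end{center}
In these expressions the name of a state stands for its \emph{signal}. Put
\[
\omega_k=2^{k-L}L^{-2},\qquad\theta=2^{-L}L^{-9}.
\]
If player $i$ is the owner in a row, the signal of the relay in that row is $u^i_t/\omega_k$, less $L$ in the case of $\rD_k$. The signal of the switch is the loss of the other player at that switch. Each input is thus an affine function of the losses of the owner of its row.

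A relay has the formula $\omega_kf$, or $\omega_k(f+L)$ in the case of $\rD_k$. A switch has two profiles called its \emph{options} $b=0,1$.
\begin{itemize}[leftmargin=*]
\item In $\Mtb$ the owner chooses the option. Option $b$ has the formula $\theta(f_b+L)$, plus a constant loss $b$ for the other player alone.
\item In $\Msim$ option $b$ is the action pair $bb$, with the formula $b+\theta(f_b+L)$. The pairs $10$ and $01$ have the constant formulas $(\frac12,\frac32)$ and $(\frac32,\frac12)$.
\end{itemize}
All coefficients are nonnegative. Those of a relay sum to $\mathcal O(1/L)$. Since $\theta/\omega_j=2^{-j}L^{-7}$, a switch of level $k$ leads to a relay with probability at most $4\cdot2^{-k}L^{-7}$. The formulas therefore define probability distributions. Evaluated at the losses of either player,
\begin{equation}\label{small}
0\le\theta(f_b+L)\le21\cdot2^{-k}L^{-7}.
\end{equation}

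Informally, a relay records the largest input it has seen, and a switch takes option $1$ when $f_0>f_1$. The rows $\sX,\sY,\sZ$ hold the count in binary, and the relays of level $k$ record how often digit $k$ has turned on. An increment is requested by $\rD$ and $\sP$, and then passes through $\sX$, $\sY$ and $\sZ$.

\paragraph{The costly decision.}
A \emph{fork} $h$ offers two moves. \emph{Entering} has the formula $\frac12u(\sZ_0)$. \emph{Declining} has the constant formula $\frac12(1-3\sigma)$, where $\sigma=10^{-5}$. In $\Mtb$ player 1 chooses. In $\Msim$ the pair $00$ enters and the other three pairs decline. A \emph{waiting state} $w$ leads to $h$ with probability $p=100\epsilon/(\sigma H^2)\le1/H$, and otherwise to itself.

\paragraph{Assembly.}
The counter together with $h$ and $w$ has $8L+2$ states. The game contains $\lfloor(|S|-4)/(8L+2)\rfloor$ copies of these states, which share the rest states. Any states left over are absorbing and unreachable. On leaving $g$, play picks a copy uniformly and moves to its state $s$ with probability $\rho(s)/\bar\rho$, where
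\[
\rho(w)=10^{-3},\quad\rho(\rD_k)=1,\quad\rho(\rA_k)=\rho(\rB_k)=\rho(\rC_k)=L,\quad\rho(\text{switch of level }k)=2^kL^5,
\]
and $\bar\rho$ is the sum of these rates over one copy. Such a move begins a \emph{round} of that copy. The fork is reached only through $w$, and we put $\rho(h)=\rho(w)$. An error in digit $k$ can have weight $2^k$, and the rates make it correspondingly short-lived.

\section{PAC Properties of Delayed Nash Q-learning in the Counting Game}

The lower bound rests on six lemmas. The first two describe the background against which a copy runs.

\begin{lemma}\label{rest}
There is an event $\cE'\subseteq\cE$ of probability at least $0.99-2\delta/3$ on which the following hold. A global optimum is always selected at the rest states. From the first arrival at $g$ onward, the loss of a player at a rest state is $5$ if that state pays them $0$, and is $0$ otherwise.
\end{lemma}
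\begin{proof} In Appendix~\ref{A:rest}. \end{proof}

\begin{definition}
For a given copy, the \emph{duration} of an interval of steps is the number of rounds of that copy beginning in it, divided by $m\bar\rho$. The copy is \emph{regular} if every interval within the initial period of duration $23\cdot2^L$ has the following property. If its duration is $\tau$, then each relay, switch or fork $s$ is visited in it at least $\frac12m\rho(s)\tau-2\sqrt m$ times, and each relay or fork at most $4m\rho(s)\tau+2\sqrt m$ times.
\end{definition}

In a regular copy, $10m$ visits to $s$ take a duration of at most $21/\rho(s)$.

\begin{lemma}\label{regular}
Each copy is regular with probability at least $0.99$.
\end{lemma}
\begin{proof} In Appendix~\ref{A:regular}. \end{proof}

A switch \emph{displays} $1$ if option $1$ is selected there and has completed at least one batch. Otherwise it displays $0$. The display can disagree with the inputs, but only for a limited number of visits:

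\begin{lemma}\label{switch}
On $\cE'$, every selected equilibrium is a global optimum or a saddle point, and the signals of the relays never decrease. Moreover, each switch of level $k$ has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Its signal is within $2^{-k}L^{-6}$ of its display.
\item Let $b\in\{0,1\}$ and $z\in\mathbb R$. The steps at which it displays $b$ while $f_{1-b}\le z$ and $f_b\ge z+0.01$ form at most seven intervals. Together these contain at most $5m$ visits to the switch.
\end{enumerate}
\end{lemma}
\begin{proof} In Appendix~\ref{A:switch}. \end{proof}

\begin{definition}
A switch is \emph{late} if it displays $b$ although $f_b\ge f_{1-b}+0.02$. Its \emph{bit} is its display when it is not late, and the opposite digit when it is late.
\end{definition}

Thus the bit is $1$ whenever $f_0-f_1\ge0.02$, and $0$ whenever $f_0-f_1\le-0.02$. The bits count in binary:

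\begin{lemma}\label{count}
On $\cE'$, the run of a regular copy begins with consecutive intervals, called \emph{cycles} $0,1,\dots,2^L-3$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Cycle $n$ has duration at most $22$. It opens with an interval of duration at least $1/9$ in which the bits of $\sZ$ are the binary digits of $n$.
\item Among any $10m$ or fewer consecutive visits to a relay or to the fork during these cycles, a given switch of level $j$ is late at only $\mathcal O(m2^{-j}L^{-4})$.
\end{enumerate}
\end{lemma}
\begin{proof} In Appendix~\ref{A:count}. \end{proof}

Call a stay in $w$ \emph{costly} if, when it begins, entering is selected at $h$ and $\sZ_0$ displays $1$. A batch at the fork averages over several cycles, so the algorithm does not learn to avoid such stays while the counter runs:

\begin{lemma}\label{costly}
On $\cE'$, a regular copy has at least $\sigma m2^L$ costly stays.
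\end{lemma}
\begin{proof} In Appendix~\ref{A:costly}. \end{proof}

The last lemma applies to waiting states in any game.

\begin{lemma}[cf.\ \cite{lh}]\label{wait}
Consider states whose rewards and transitions do not depend on the actions, each of which is left for a fixed successor with probability $p\le1/H$ per step. Let $v$ be $\underline v^i$ or $\overline v^i$. Suppose some stays in these states are marked when they begin, and that after a marked stay, $V^i$ at the successor is certain to be at least $\Gamma>0$ below $v$. Then $V^i_t\le v(s_t)-pH\Gamma/4$ throughout every marked stay. For each $n$, the probability that $n$ marked stays occur and the first $n$ last fewer than $n/(2p)$ steps in total is at most $4/n$.
\end{lemma}
\begin{proof} In Appendix~\ref{A:wait}. \end{proof}

The main result can now be stated.

\begin{theorem}\label{lower}
There are absolute constants $c_0,c>0$ such that the following holds. Let $\gamma\ge1/2$ and $\epsilon\le c_0H$, let $m$ and $\epsilon_1$ be admissible for two actions per player, and let $|S|\ge20\log_2(H/\epsilon_1)$. Run Delayed Nash Q-learning on $\Mtb$ with any pure selection rule, or on $\Msim$ with the risk-dominant rule. With probability at least $0.9-\delta$, every selected equilibrium is a global optimum or a saddle point, and at least
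\begin{equation}\label{main}
\frac{c\,|S|\,mH^3}{\epsilon\,\epsilon_1\log^{11}(H/\epsilon_1)}
\end{equation}
steps are insecure. Under the prescribed tuning this number is
\[
\tilde\Omega\left(\frac{|S|}{\epsilon^4(1-\gamma)^8}\right).
\]
Moreover, $\Msim$ has a saddle point Nash equilibrium.
\end{theorem}

\begin{proof}
From a rest state, the probability of having left within $k$ steps is at most $k\nu$. Under any policies, its value is therefore within $\nu H^2$ of $H$ times its reward.

Consider a costly stay. The stage games at $h$ and $\sZ_0$ cannot change until play has passed through them. So with probability at least $\frac1{2\gamma}\cdot\frac1{5\gamma}$, two steps after reaching $h$ play is at a rest state that pays player 1 nothing. On arrival at $h$,
\[
V^1_t\le H-\tfrac1{10}H+\nu H^2 .
\]
In both versions player 1 can decline unilaterally, which gives
\[
\underline v^1(h)\ge H-\tfrac1{10}(1-3\sigma)H-\nu H^2 .
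\]
The difference is at least $\Gamma=\sigma H/5$. Since $pH\Gamma/4=5\epsilon$, Lemma~\ref{wait} shows that every step of a costly stay is insecure.

There are at least $|S|/(20L)$ copies. By Lemma~\ref{regular} and Markov's inequality, at least half of them are regular with probability at least $0.98$. If $\cE'$ also holds, Lemma~\ref{costly} gives at least $n=\lceil\sigma m2^L|S|/(40L)\rceil$ costly stays. Outside an event of probability $4/n\le0.01$, they last at least $n/(2p)$ steps. The maximality of $L$ gives $2^L=\Omega(H/(\epsilon_1L^{10}))$, and $L\le\log_2(H/\epsilon_1)$. This proves \eqref{main}. The statement about the selected equilibria is part of Lemma~\ref{switch}.

Finally, let both players always play $1$ in $\Msim$, and consider the true action values of this pair of policies. At a switch, the values of $11$, $10$ and $01$ fall short of $H$ by $H/5$ times $(1,1)$, $(\frac12,\frac32)$ and $(\frac32,\frac12)$, up to $\mathcal O(H/L)$. A deviation from $11$ there harms the deviator and helps the opponent. At every other state, a unilateral deviation changes neither rewards nor transitions. By the one-step deviation principle, the pair is a saddle point equilibrium.
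\end{proof}

For two actions per player, \eqref{main} matches Corollary~\ref{cor}(i) up to the logarithmic factor, for every admissible tuning. The example also shows that state values can rise when both kinds of equilibrium are used, since $v^1_t(\sZ_0)$ does so repeatedly. Hence Lemma~6 of \cite{zt}, which asserts that they never rise, needs the stricter reading of its assumption. Corollary~\ref{cor}(i) does without that lemma. When the benchmark is a saddle point equilibrium, it recovers the bound of \cite{zt} up to a factor $|A|$.

\section{Common-Payoff Games}

It remains to check that the improved bound for global optima is attained. Taking $|A^2|=1$ below gives the statement for Delayed Q-learning.

\begin{theorem}\label{common}
Let $\gamma\ge1/2$, $\epsilon\le H/80$, $|S|\ge4$ and $|A|\ge2$. There is a game with $R^1=R^2$ in which, for any admissible parameters and any rule that selects pure global optima, at least $NmH^2/(1600\epsilon)$ steps are suboptimal with probability at least $0.99$.
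\end{theorem}

\begin{proof}
Take states $d$ and $g$, and $J=\lfloor(|S|-2)/2\rfloor\ge|S|/5$ pairs of states $(w_j,h_j)$. The reward is $0$ at $d$ and at each $h_j$, and $1$ elsewhere. With probability $\nu=1/(4H)$ per step, $d$ is left for $g$, and $g$ is left for a uniformly chosen $w_j$. The state $w_j$ is left for $h_j$ with probability $p=80\epsilon/H^2$. At $h_j$ one profile leads to $g$ and the others lead to $d$. Play starts at $g$, and almost surely visits every $h_j$ infinitely often.

The first batch of any profile at $h_j$ ends in an update, because its samples are at most $H-1$. As long as some entry there equals $H$, such an entry is selected. Every profile at $h_j$ is therefore played at least $m$ times.

Mark a stay in $w_j$ if the profile then selected at $h_j$ leads to $d$. There are at least $n=J(|A|-1)m\ge Nm/10$ marked stays. After each, the value at $h_j$ is at least $\gamma(H-2\nu H^2)\ge H/4$ below the optimum. Lemma~\ref{wait} with $\Gamma=H/4$ completes the proof, since $pH\Gamma/4=5\epsilon$ and $n\ge m\ge400$.
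\end{proof}

\section{Conclusion}

Under its prescribed tuning, the worst-case sample complexity of Delayed Nash Q-learning depends on whether the selected equilibrium can change its kind. With global optima alone, the order is $\epsilon^{-3}(1-\gamma)^{-6}$. When global optima and saddle points alternate, a logarithmic number of states can exhaust nearly the whole budget of updates of an entry, and the order relative to the security values in two-action games is $\epsilon^{-4}(1-\gamma)^{-8}$.

The lower bounds concern this algorithm with admissible parameters, and do not limit other learners. The constants in Theorem~\ref{lower} have not been optimized, and its content is asymptotic. In the alternating case, the exact logarithmic factor and the dependence on the number of actions remain open.

\appendix

\section{Proof of Lemma~\ref{batch}}\label{A:batch}
An update lowers an entry by at least $\epsilon_1$ and leaves it positive. This proves the first statement and bounds the total number of updates by $2\kappa$. An update separates the openings of any two consecutive batches of a profile, so each profile has at most $1+2\kappa$ batches.

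Fix a player, a profile and a batch index. Whether step $t$ belongs to that batch is decided before $s_{t+1}$ is drawn. The differences between its samples and their targets are therefore martingale differences, each confined to an interval of length $H$. Pad them with zeros if the batch is never completed. By the Azuma--Hoeffding inequality and \eqref{adm}, the probability that the batch is completed with $|\hat y-\bar y|>\epsilon_1$ is at most
\[
2\exp(-2m\epsilon_1^2/H^2)\le\frac{\delta}{3N(1+2\kappa)} .
\]
Let $\cE$ be the event that this happens for none of the at most $2N(1+2\kappa)$ choices.

On $\cE$, parts (a) and (b) follow directly from the update rule. At an idle visit the table has not changed since the last batch opened. The current target then equals $\bar y$ for that batch, so (c) follows from (b).

\section{Proof of Lemma~\ref{resid}}\label{A:resid}
Fix a player and a profile $x$. Idle visits contribute nothing by Lemma~\ref{batch}(c), and an unfinished batch contributes at most $mH$. Suppose a completed batch takes the entry from $Q$ to $Q'$, possibly with $Q'=Q$. By Lemma~\ref{batch}(b), each of its visits satisfies
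\[
\beta_t-3\epsilon_1\le(Q-Q')+\big(\bar y-y_t(x)\big).
\]
The differences $Q-Q'$ sum to at most $H$ over all batches. The last term is at most the variation of $y(x)$ over the time span of the batch. These spans are disjoint, and the total variation of $y(x)$ is at most $\gamma\sum_{s'}T(x,s')\Lambda\le\Lambda$. So completed batches contribute at most $m(H+\Lambda)$. Summing over the profiles gives the claim.

\section{Proof of Lemma~\ref{rest}}\label{A:rest}
Let $\cE'$ be the event that $\cE$ holds and that the first stay in each of $d^0,d^1,d^2$ includes at least $\lfloor4mH/\epsilon_1\rfloor$ self-transitions. The second condition fails with probability at most $12\nu mH/\epsilon_1=0.01$.

Suppose a rest state pays player $i$ the reward $1$. While all entries of $i$ there equal $H$, their targets are at least $H-\nu H>H-\epsilon_1$. By Lemma~\ref{batch}(a) they are never updated. In particular, at $d^1$, $d^2$ and $g$ one player is indifferent. The stage game is then not a stag hunt, and a global optimum is selected. The same conclusion holds at $d^0$ while the two players' entries agree, because a strict equilibrium of a common-payoff $2\times2$ game is not a saddle point.

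Now suppose the reward of player $i$ is $0$. During the first stay, a largest entry $q$ of $i$ is played for one batch, and all its samples equal $\gamma q$. It is updated to $\gamma q+\epsilon_1$ exactly when $q\ge2\epsilon_1H$. After at most $4H/\epsilon_1$ such batches all entries equal $q_0$. At $d^0$ the two players' entries move together. All later samples are at least $\gamma q_0$, since every rest state has value at least $q_0$. As $(1-\gamma)q_0<2\epsilon_1$, no further update occurs. The loss of $q_0$ is $5$.

\section{Proof of Lemma~\ref{regular}}\label{A:regular}
Play returns to $g$ almost surely, so each copy has infinitely many rounds. Fix a state $s$ of the copy and put $\pi=\rho(s)/\bar\rho$. The following bounds for a round of the copy hold conditionally on the past, whatever actions are played.

Let $Y$ indicate that the round begins at $s$, or at $w$ if $s=h$. Then $\E\,\mathrm e^{-Y}\le\mathrm e^{-\pi/2}$.

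Next let $s$ be a relay, and let $Y'$ count the visits to $s$ in the round. Unless the round begins at $s$, such a visit requires a move from a switch to a relay. The rounds beginning at the $4L$ switches contribute at most $4L\cdot L^5\cdot4L^{-7}/\bar\rho$ to the probability of such a move. The other rounds contribute $\mathcal O(L^2\cdot L^{-7})/\bar\rho$. Since $\rho(s)\ge1$, it follows that
\[
\Pr(Y'\ge j)\le2\pi(4L^{-7})^{j-1}\quad(j\ge1),\qquad\text{and so}\qquad\E\,\mathrm e^{Y'}\le1+\frac{2\pi(\mathrm e-1)}{1-4\mathrm eL^{-7}}\le\mathrm e^{4\pi}.
\]
The last bound also holds for $s=h$, where $Y'=Y$.

Over any fixed block of $n$ consecutive rounds of the copy, Markov's inequality now gives $\sum Y\ge n\pi/2-\sqrt m$ and $\sum Y'\le4n\pi+\sqrt m$, each with failure probability at most $\mathrm e^{-\sqrt m}$. Since $\bar\rho\le5\cdot2^LL^5$ and $m\ge4^LL^{20}$, fewer than $m^2$ rounds are relevant. The total failure probability is at most $2(8L+1)m^4\mathrm e^{-\sqrt m}\le0.01$.

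An interval of duration $\tau$ contains the beginnings of $m\bar\rho\tau$ rounds. Only the last of these can be unfinished, and the interval meets at most one earlier round. The second $\sqrt m$ in the definition of regularity covers these boundary effects.

\section{Proof of Lemma~\ref{switch}}\label{A:switch}
A selected pure profile is abandoned only after one of its own entries is updated. Each batch therefore consists of $m$ consecutive visits to its state.

\emph{Stage games in $\Mtb$.} At most one player has a choice, and it is between two actions. The selected action is a global optimum if the other player weakly prefers it, and a saddle point otherwise.

\emph{Stage games in $\Msim$.} We show by induction on time that the two players have equal values at every state of a copy. The options, and the profiles of the relays, $h$ and $w$, lead only to such states, $d^0$ and $g$. Their entries therefore agree for the two players. So the relays, $h$ and $w$ have common-payoff stage games, and an entry of least loss is selected there.

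At a switch, $00$ is selected until its first update. Then $01$, $10$ and $11$ are selected in turn, since each is still worth $(H,H)$. Each is updated after one batch by Lemma~\ref{batch}(b). From then on, by Lemma~\ref{batch} and \eqref{small}, the losses of $01$ and $10$ are at most their formulas and within $\eta$ of them, and the loss of $bb$ is within $L^{-6}$ of $b$. The stage game is thus a stag hunt forever after. In all these cases the two players' values are equal, which closes the induction.

In both versions, the signal of a relay is determined by the least of its owner's losses over its profiles, so it never decreases.

\emph{Part (i).} If the display is $1$, the signal lies between $1-\eta$ and $1+21\cdot2^{-k}L^{-7}$. If it is $0$, the selected profile is option $0$ or has not completed a batch, and the signal lies between $0$ and $21\cdot2^{-k}L^{-7}$.

\emph{Part (ii).} Write the owner's loss for option $b$ as $\theta(\phi_b+L)$ in $\Mtb$, and as $b+\theta(\phi_b+L)$ in $\Msim$. On this scale the target of $\phi_b$ is $f_b$, and the tolerance is $\eta/\theta\le1/L$. The inputs are nondecreasing and at least $-L$, so Lemma~\ref{batch}(a) gives $\phi_b\le f_b$ at all times.

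Call a visit \emph{exploratory} if it belongs to the first batch of a profile other than option $0$. There are at most $3m$ such visits. At any other visit with display $b$, option $b$ is played, and we claim that
\begin{equation}\label{choice}
\phi_b\le f_{1-b}+1/L .
\end{equation}
In $\Mtb$ this follows from $\phi_b\le\phi_{1-b}$. In $\Msim$ before the first update, $b=0$ and $\phi_0=-L$. In a stag hunt, each player's cost of deviating from $bb$, on the loss scale, lies in $[\frac12-\eta,\frac12]-\theta(\phi_b+L)$. So $bb$ is selected only if $\phi_b\le\phi_{1-b}+\eta/\theta$, which gives \eqref{choice}.

The steps with $f_{1-b}\le z$ and $f_b\ge z+0.01$ form an interval $I$. Any $2m-1$ consecutive plays of option $b$ in $I$ include an idle visit or a whole batch. After them, Lemma~\ref{batch} gives $\phi_b\ge z+0.01-1/L$, which is incompatible with \eqref{choice} in $I$. Hence $I$ contains at most $5m$ visits with display $b$. The display changes only at the end of a batch, so at least $m$ visits separate two changes. The steps of $I$ with display $b$ therefore form at most $5+2$ intervals.

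\section{Proof of Lemma~\ref{count}}\label{A:count}
Put $\xi=L^{-2}$. The \emph{ideal input} $\hat f$ of a relay is its input with the signals of the switches replaced by their bits. Call the copy \emph{accurate up to step $t$} if $\sum|f-\hat f|\le m\xi/4$ over any $10m$ or fewer consecutive visits to a relay before $t$. Steps 1--4 below establish part (i) up to any step at which the copy is accurate. Step 5 deduces part (ii) and shows that accuracy persists.

\paragraph{Step 1: relays.}
Accuracy has two consequences.
\begin{enumerate}[label=(R\arabic*),nosep]
\item The signal of a relay is at most $0$, or at most $\xi$ plus the mean of $\hat f$ over some $m$ consecutive earlier visits.
\item After $10m$ consecutive visits with $\hat f\ge z$, the signal is at least $z-\xi$.
\end{enumerate}
The first is Lemma~\ref{batch}(a). For the second, suppose the signal stays below $z-\xi$. The tolerance on the scale of the signal is $\eta/\omega_k\le\xi/4$. By Lemma~\ref{batch}(c), an idle visit has $f<z-3\xi/4$, so at most $m/3$ of the visits are idle. One of the at most four profiles then has $2m$ visits that are not idle. A whole batch of these ends before the last one. By Lemma~\ref{batch}(b), the signal at that last visit is at least $z-\xi/2$, a contradiction.

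\paragraph{Step 2: the invariant.}
Let $n_j$ be the $j$th binary digit of $n$. Let $e_j(n)$ count the integers in $[1,n]$ whose lowest nonzero digit is in position $j$. Then
\begin{equation}\label{digits}
\sum_{i>j}e_i(n)=\lfloor n/2^{j+1}\rfloor,\qquad e_j(n)=n_j+\lfloor n/2^{j+1}\rfloor .
\end{equation}
Let $k$ and $k'$ be the positions of the lowest nonzero digits of $n+1$ and $n+2$. Thus $k\ne k'$, and passing from $n$ to $n+1$ increases $e_k$ by one and leaves every other $e_j$ unchanged.

Evaluated at the digits of $n$, the inputs of $\rA_j,\rB_j,\rC_j$ equal $e_j(n)$. The input of $\rD_j$ equals $e_j(n+1)$ if all digits of $n$ below position $j$ are $1$, as they are for $j=k$. Otherwise it is at most $e_j(n)$. All these inputs are nondecreasing functions of the bits.

Cycle $n$ is the interval $[t_n,t_{n+1})$. Here $t_0=1$, and $t_{n+1}$ is the first step after $t_n$ at which $\rA_k,\rB_k,\rC_k\ge e_k(n+1)-\xi$. The invariant at $t_n$ is the following.
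\begin{enumerate}[label=(I\arabic*),nosep]
\item $\rA_j,\rB_j,\rC_j\ge e_j(n)-\xi$ for all $j$.
\item Every earlier visit to a relay of level $j$ had $\hat f\le e_j(n)$, except for at most $m/10$ visits to $\rD_k$, which had $\hat f\le e_k(n)+1$.
\end{enumerate}
It holds for $n=0$. Assume it for $n$. Condition (I1) for $n+1$ follows from the definition of $t_{n+1}$. We prove (I2) for $n+1$, with $\rD_{k'}$ as the exception, by induction over the steps of cycle $n$. So suppose it holds for all visits before the current step.

\paragraph{Step 3: the bits during a cycle.}
By (R1), every relay of level $j$ has signal at most $e_j(n+1)+\xi$, with a further $0.1$ allowed for $\rD_{k'}$. By (I1), $\rA_j,\rB_j,\rC_j$ are then within $\xi$ of $e_j(n)$ for $j\ne k$. Write $\Delta_\rA=\rA_k-e_k(n)$, and define $\Delta_\rB,\Delta_\rC,\Delta_\rD$ likewise.

Take one of the rows $\sX,\sY,\sZ$, and let $\Delta$ be $\Delta_\rA,\Delta_\rB,\Delta_\rC$, respectively. By \eqref{digits} and $(2L+2)\xi\le0.01$, the difference $f_0-f_1$ at level $j$ is within $0.01$ of
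\[
n_j-\tfrac34\quad(j>k),\qquad\Delta-\tfrac34\quad(j=k),\qquad\tfrac14-\Delta\quad(j<k).
\]
Hence the bits above position $k$ are those of $n$. Comparing digit by digit, the bits of the row are
\begin{equation}\label{row}
\begin{array}{ll}
\text{equal to those of $n$ if }\Delta\le0.2,&\quad\text{at most those of $n$ if }\Delta\le0.7,\\
\text{equal to those of $n+1$ if }\Delta\ge0.8,&\quad\text{at most those of $n+1$ if }\Delta\ge0.3 .
\end{array}
\end{equation}
In particular, the lower bits turn off before bit $k$ can turn on.

For $\sP_j$, the difference $f_0-f_1$ is at most $2n_j-0.64$ if $j>k$, and at most $1.36-2\Delta_\rB$ if $j<k$. So the bit of $\sP_j$ is at most $n_j$ for $j\ne k$. If $\Delta_\rB>0.7$, the bits of $\sP$ are also at most those of $n+1$. For $\sP_k$,
\begin{equation}\label{request}
\big|f_0-f_1-(\Delta_\rD+\Delta_\rB-\tfrac34)\big|\le0.01 .
\end{equation}

It follows from \eqref{row} and Step 2 that $\rB_j$ and $\rC_j$ have $\hat f\le e_j(n+1)$. So does $\rA_j$ for $j\ne k$: compare both $\sP_j$ and $\sY$ with $n$ if $\Delta_\rB\le0.7$, and with $n+1$ otherwise. At level $k$,
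\begin{equation}\label{chain}
\text{the ideal inputs of $\rA_k,\rB_k,\rC_k$ are $e_k(n)$ plus the bits of $\sP_k,\sX_k,\sY_k$, respectively.}
\end{equation}
Finally, $\rD_j$ has $\hat f\le e_j(n+1)$ if $\Delta_\rC\le0.7$, and $\hat f\le e_j(n+2)$ in any case. The only visits that can exceed $e_j(n+1)$ are thus visits to $\rD_{k'}$ with $\Delta_\rC>0.7$, and they exceed it by at most $1$. It remains to count them.

\paragraph{Step 4: the timing of a cycle.}
Let $t'$ be the first step of the cycle with $\Delta_\rD>0.7$, and $t''$ the first with $\Delta_\rB\ge0.1$. Before $t'$, induction using \eqref{row}--\eqref{chain} and (R1) shows that $\sP_k,\sX_k,\sY_k$ have bit $0$. So $\Delta_\rA,\Delta_\rB,\Delta_\rC\le\xi$ up to and including $t'$, and $t'<t''$. Before $t''$, the bit of $\sY_k$ is still $0$, so $\Delta_\rC\le\xi$. The bits of $\sZ$ are then those of $n$, and $\rD_k$ has $\hat f=e_k(n)+1$.

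By (R1) and (I2), reaching $t'$ takes at least $(0.7-\xi-0.1)m\ge m/2$ visits to $\rD_k$ within the cycle. By regularity, $[t_n,t')$ has duration at least $1/9$. This is the opening interval.

After a duration of at most $21$, either $t''$ has occurred, or (R2) gives $\Delta_\rD\ge1-\xi$. In the second case $\sP_k$ has bit $1$ by \eqref{request}. Applying (R2) to $\rA_k$ and then to $\rB_k$ shows that $t''$ occurs within a further duration $42/L$.

From $t''$ onward, $\Delta_\rD+\Delta_\rB\ge0.8$. So $\sP_k$ has bit $1$ for the rest of the cycle, even though the input of $\rD_k$ may now fall. Applying (R2) to $\rA_k$, $\rB_k$ and $\rC_k$ in turn shows that the cycle ends within a duration $63/L$ of $t''$. In that time $\rD_{k'}$ is visited at most $252m/L+2\sqrt m\le m/10$ times. Since $\Delta_\rC>0.7$ only after $t''$, this closes the induction of Step 2.

The whole cycle has duration at most $21+105/L\le22$. All the cycles therefore lie in the period covered by regularity.

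\paragraph{Step 5: lateness and accuracy.}
Suppose the copy is accurate up to a step $t$ of these cycles. Take $10m$ or fewer consecutive visits to a relay or to the fork, none later than $t$. They span a duration of at most $21000$, and so meet $\mathcal O(1)$ cycles. By Step 3, the input $f_1$ of any given switch varies by $\mathcal O(1)$ over this span.

A step at which the switch is late satisfies the conditions of Lemma~\ref{switch}(ii) for a multiple $z$ of $0.01$. If the display is $0$, take the least multiple that is at least $f_1$. If it is $1$, take the least multiple that is at least $f_1-0.02$. Only $\mathcal O(1)$ pairs $(b,z)$ arise. The late steps in the span are therefore covered by $\mathcal O(1)$ intervals, each containing at most $5m$ visits to the switch.

For a switch of level $j$, each such interval has duration at most $21\cdot2^{-j}L^{-5}$. It contains at most $84m2^{-j}L^{-4}+2\sqrt m$ visits to the relay or fork. Since $\sqrt m\le m2^{-L}L^{-10}$, this proves part (ii) up to step $t$.

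The input of a relay involves at most $L$ switches, and a switch of level $j$ has coefficient at most $2^j$. With Lemma~\ref{switch}(i), the visits under consideration satisfy
\[
\sum|f-\hat f|\le L\big(10mL^{-6}+\mathcal O(mL^{-4})\big)\le m\xi/4 .
\]
So the copy is accurate up to step $t+1$. It is trivially accurate up to step $1$, and the lemma follows.

\section{Proof of Lemma~\ref{costly}}\label{A:costly}
Consider a batch of the entering profile that is completed during the cycles. It consists of $m$ consecutive visits to $h$, so by regularity it spans a duration of at least $200$. It therefore contains a whole cycle of even index. The opening interval of any cycle contains at least $10^{-3}m/18-2\sqrt m\ge5\sigma m$ visits to $h$. In an even cycle, $\sZ_0$ has bit $0$ at these visits. By Lemmas~\ref{switch}(i) and~\ref{count}(ii), the mean signal of $\sZ_0$ over the batch is at most $1-5\sigma+\mathcal O(L^{-4})\le1-4\sigma$.

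By Lemma~\ref{batch}(a), player 1's loss for entering never exceeds $\frac12(1-4\sigma)$ during the cycles. After one batch, a declining profile has loss at least $\frac12(1-3\sigma)-\eta$, which is larger. In both versions a profile of least loss for player 1 is selected at $h$. Declining is therefore played at most $3m$ times during the cycles.

There are $2^{L-1}-1$ cycles of odd index. In the opening interval of each, take the first $\lceil5\sigma m\rceil$ visits to $h$. By Lemma~\ref{count}(ii), $\sZ_0$ is not late at $4\sigma m$ or more of them, and at these it displays $1$. If entering is played at such a visit, the preceding stay in $w$ was costly, because nothing changes at $h$ or $\sZ_0$ during a stay. The number of costly stays is thus at least
\[
4\sigma m(2^{L-1}-1)-3m\ge\sigma m2^L .
\]

\section{Proof of Lemma~\ref{wait}}\label{A:wait}
At any step of a stay, the number $K\ge1$ of steps until the successor is reached is geometric with parameter $p$. The rewards until then are the same under all policies. During a marked stay, therefore,
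\[
v(s_t)-V^i_t\ge\Gamma\,\E\gamma^K=\frac{\gamma p\,\Gamma}{1-\gamma+\gamma p}\ge\frac{pH\Gamma}{4},
\]
where the last step uses $p\le1/H$ and the standing assumption $\gamma\ge1/2$.

A stay is marked before its length is drawn. The lengths of the marked stays are thus independent geometric variables with mean $1/p$ and variance at most $1/p^2$. Extend the sequence by independent copies if it has fewer than $n$ terms. By Chebyshev's inequality, its first $n$ terms sum to less than $n/(2p)$ with probability at most $4/n$.

\end{document}
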